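# Comparison of Unreliable Links for Decentralized Control of Stochastically Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-controller switched linear system with i.i.d. modes and quadratic cost, in which a local controller reports its state and mode to a global controller. The link may lose the state and corrupt the mode. It is memoryless, it has finitely many outputs, and both controllers see each output. We ask when one such link is at least as good as a reference link for every system. The answer is given by two semidefinite programs built from the links alone. If $\gamma$ is the larger of their values, the worst-case ratio of optimal costs over $T$ steps lies between $\gamma$ and $\gamma^T$. It equals $\gamma^T$ when the reference link never loses the state. Thus the first link is never worse exactly when $\gamma=1$. When $\gamma>1$, we construct a system whose optimal cost per stage is bounded over the reference link and grows exponentially over the other. This construction assumes that the reference link sometimes delivers the state, together with a further condition that holds, for example, with two local modes or when the first link is a packet-drop link. We also determine exactly which links a packet-drop link can replace.

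## I. Introduction

In a networked control system, the link between controllers is often chosen before the plant is known. A designer may have to decide whether to deliver corrupted packets or discard them, or whether two quantities should share a packet. It is therefore useful to know when one link is better than another for all plants.

Work on control over lossy networks usually fixes a packet-drop link and varies its drop probability [1]. For a local and a remote controller, optimal strategies were found in [2] using the common information approach [3], and critical drop probabilities were found in [4]. Asghari, Ouyang and Nayyar [5] solved the finite-horizon problem for a switched system whose local state and local mode travel in the same packet. For a single controller, noisy information about random system parameters is studied in [6], [7]. These works do not characterize when one link is uniformly better than another.

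In this paper, we keep the plants and the cost of [5] and let the link vary. Our results are as follows.

1. Two semidefinite programs decide whether one link is at least as good as another for every system. Their values bound the worst-case cost ratio, and the upper bound is exact when the reference link never loses the state (Theorem 2).
2. For links that never lose the state, and systems with a scalar global action, the resulting order is the less noisy order of Körner and Marton [8] (Theorem 3).
3. Under the hypotheses of Theorem 4, the same programs decide whether one link stabilizes every system that the other stabilizes.
4. We identify the links that the packet-drop link of [5] can replace (Theorem 5). In particular, if losses are independent of the mode, splitting the state and the mode into two packets, each as unreliable as the original, never helps.

The closest earlier results compare single uses of a channel. Blackwell [9] showed that one experiment is better than another for all losses exactly when the second is a garbling of the first. Makur and Polyanskiy [10] characterized the less noisy order by $\chi^2$-divergence. For quantum channels, Zhu and Wang [11] and Hirche [12] replace garblings by signed maps that preserve means and do not increase variances, and [12] characterizes the existence of such a map by a minimax argument. Our first program, at value one, is a commutative form of that condition. We do not claim it as a new relation between channels, and our Lemma 1 uses the separation argument customary in this subject.

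The contribution here is the closed-loop theory. The link is used repeatedly, it carries a continuous state, and what the global controller does not know depends on the strategies. A second program is then needed, and the converse statements require dynamical systems that amplify a one-step gap.

### A. Notation

We write $QF(P,x)=x^\top Px$, and $\mathrm{vec}(\cdot)$ for stacking column vectors. The order $\preceq$ is the positive semidefinite (PSD) order, applied componentwise to pairs of matrices. The all-ones vector is $\mathbf 1$, and $e_j$ is a coordinate vector. Subscripts denote time. Superscripts $0$ and $1$ denote global and local quantities.

### B. Organization

Section II states the model and the two questions. Section III solves the control problem over a fixed link. Sections IV and V compare links by cost and by stabilization. Section VI treats the packet-drop link, and Section VII concludes. Proofs of the theorems are in the Appendices.

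## II. System Model and Problem Formulation

The state $X_t=\mathrm{vec}(X_t^0,X_t^1)$ and the action $U_t=\mathrm{vec}(U_t^0,U_t^1)$ satisfy

$$X_{t+1}=A(M_t^0,M_t^1)X_t+B(M_t^0,M_t^1)U_t+W_t. \tag{1}$$

The matrices $A$ and $B$ are block lower triangular, and their top block rows depend only on $M_t^0$. The global mode $M_t^0$ has law $\pi^0$ on a finite set. The local mode $M_t^1$ has a strictly positive law $\pi$ on $\mathcal M=\{1,\dots,\kappa\}$, where $\kappa\ge2$. The stage cost is

$$c_t=QF(Q_t(M_t^0,M_t^1),X_t)+QF(R_t(M_t^0,M_t^1),U_t),$$

with $Q_t\succeq0$ and $R_t\succ0$.

A *link* $F$ consists of a finite output set $\mathcal Y$, a partition of it into $\mathcal Y_0$ and $\mathcal Y_1$, and probabilities $F(y|m)$ for $m\in\mathcal M$. We discard outputs that are impossible under every mode. The pair $(M_t^1,Y_t)$ has law $\pi(m)F(y|m)$. The global controller $C^0$ receives $Y_t$, and it also receives $X_t^1$ if $Y_t\in\mathcal Y_1$. We say that $F$ *always delivers the state* if $\mathcal Y_0$ is empty, and that it *sometimes delivers the state* if $\mathcal Y_1$ is nonempty.

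The *drop link* $\mathsf E_p$ outputs $\emptyset$ with probability $p$ and the true mode otherwise, and it has $\mathcal Y_0=\{\emptyset\}$. This is the link of [5]. The definition also covers corrupted mode reports, separate packets and mode-dependent losses.

The variables $X_0^0$, $X_0^1$, $W_t^0$, $W_t^1$, $M_t^0$ and $(M_t^1,Y_t)$, $t\ge0$, are mutually independent. The initial states and the noises have finite second moments, and the noises have zero mean. Controller $C^0$ chooses $U_t^0$ from

$$H_t^0=\{X_{0:t}^0,\ M_{0:t}^0,\ Y_{0:t},\ U_{0:t-1}^0\}\cup\{X_s^1:s\le t,\ Y_s\in\mathcal Y_1\}.$$

The local controller $C^1$ knows $H_t^0$, $X_{0:t}^1$, $M_{0:t}^1$ and its own past actions. In particular, the acknowledgment echoes $Y_t$ before the actions are chosen. Any measurable strategies with square-integrable actions are admissible.

A *system* means all of these data except the link. Only $\mathcal M$ is fixed, so the dimensions and $\pi$ are part of the system. Let $J_T^F$ be the infimum of $\mathbb E\sum_{t=0}^Tc_t$ over the link $F$. Throughout, $G$ is a second link, with outputs $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$. We say that $F$ *dominates* $G$ if $J_T^F\le J_T^G$ for every system and every $T$.

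**Problem 1.** Decide whether $F$ dominates $G$. More generally, bound the smallest constant $\Lambda_T$ such that $J_T^F\le\Lambda_TJ_T^G$ for every system. We set $\Lambda_T=\infty$ if no such constant exists.

Call a system *time-invariant* if $Q_t$, $R_t$ and the noise laws do not depend on $t$, and $Q_t\succ0$. We say that $F$ *stabilizes* such a system if $\sup_TJ_T^F/(T+1)<\infty$.

**Problem 2.** Decide whether $F$ stabilizes every time-invariant system that $G$ stabilizes.

## III. Optimal Strategies over a Fixed Link

We first extend the solution of [5] to a general link, in a form that makes links easy to compare. The device is to treat the global controller's forecast $\eta$ of the next local state as part of its decision.

Let $\mathcal K$ be the set of symmetric pairs $(P,\tilde P)$ with $P\succeq0$ and $\Delta:=\tilde P-P^{11}\succeq0$. Here $P^{11}$ is the local diagonal block of $P$. For such a pair, modes $(i,m)$, and $\xi=\mathrm{vec}(u^0,\eta)$, define

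$$g_t^{i,m}(x,\xi)=\min_{u^1}\Big\{QF(Q_t,x)+QF(R_t,u)+QF(P,x_+)+QF(\Delta,x_+^1-\eta)\Big\}, \tag{2}$$

where $x_+=Ax+Bu$ and the matrices $A,B,Q_t,R_t$ are evaluated at $(i,m)$. This is a PSD quadratic form in $(x,\xi)$. Put

$$\bar g_t^{i,y}=\sum_m\pi(m)F(y|m)\,g_t^{i,m}.$$

Define $(P',\tilde P')=\mathcal R_t^F(P,\tilde P)$ by

$$QF(P',x)=\sum_i\pi^0(i)\sum_{y\in\mathcal Y}\min_\xi\bar g_t^{i,y}(x,\xi), \tag{3}$$

$$QF(\tilde P',\tilde x)=\sum_i\pi^0(i)\Big[\sum_{y\in\mathcal Y_1}\min_\xi\bar g_t^{i,y}(\mathrm{vec}(0,\tilde x),\xi)+\sum_{y\in\mathcal Y_0}\bar g_t^{i,y}(\mathrm{vec}(0,\tilde x),0)\Big]. \tag{4}$$

Comparing (3) with (4) shows that $\mathcal R_t^F$ maps $\mathcal K$ into itself. Set

$$(P_{T+1},\tilde P_{T+1})=(0,0),\qquad (P_t,\tilde P_t)=\mathcal R_t^F(P_{t+1},\tilde P_{t+1}).$$

PSD quadratic forms have linear partial minimizers. Let $u^1=\tilde K_t(i,m)\,\mathrm{vec}(x,\xi)$ attain the minimum in (2), and let $\xi=K_t(i,y)x$ attain the minimum in (3).

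Write $\bar X_0=\mathbb EX_0^1$ and $\bar X_t=\mathbb E[X_t^1\mid H_{t-1}^0]$. Let $\hat X_t=X_t^1$ if $Y_t\in\mathcal Y_1$, and $\hat X_t=\bar X_t$ otherwise.

**Theorem 1.** *The strategies*

$$\mathrm{vec}(U_t^0,\eta_t)=K_t(M_t^0,Y_t)\,\mathrm{vec}(X_t^0,\hat X_t),\qquad U_t^1=\tilde K_t(M_t^0,M_t^1)\,\mathrm{vec}(X_t,U_t^0,\eta_t) \tag{5}$$

*are optimal. The optimal cost is*

$$J_T^F=\mathbb E\,QF(P_0,\mathrm{vec}(X_0^0,\bar X_0))+\mathrm{tr}(\tilde P_0\,\mathrm{cov}X_0^1)+\sum_{t=0}^Tn_t, \tag{6}$$

*where $n_t=\mathrm{tr}(P_{t+1}^{00}\,\mathrm{cov}W_t^0)+\mathrm{tr}(\tilde P_{t+1}\,\mathrm{cov}W_t^1)$.*

*Proof.* See Appendix A. ∎

## IV. Comparison of Links by Cost

Let $F_m$ and $G_m$ be the diagonal matrices with diagonals $F(\cdot|m)$ and $G(\cdot|m)$. Define

$$\gamma_1=\min\big\{a:\ L\in\mathbb R^{\mathcal Y\times\mathcal Z},\ L\mathbf 1=\mathbf 1,\ L^\top F_mL\preceq aG_m\ \text{ for all }m\big\}. \tag{7}$$

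Let $G^\circ$ be $G$ with all outputs in $\mathcal Z_0$ merged into one output $\emptyset$. This output is kept even if it has probability zero, so the output set is $\mathcal Z^\circ=\mathcal Z_1\cup\{\emptyset\}$. Define

$$\gamma_2=\min\left\{a:\ \begin{array}{l}L\in\mathbb R^{\mathcal Y\times\mathcal Z^\circ},\ L\mathbf 1=\mathbf 1,\ \text{row }y\text{ of }L\text{ is }e_\emptyset^\top\text{ for }y\in\mathcal Y_0,\\ L^\top F_mL\preceq aG_m^\circ\ \text{ for all }m\end{array}\right\}. \tag{8}$$

An infeasible program has value $\infty$. Taking Schur complements turns both programs into semidefinite programs. Evaluating the constraints at $\mathbf 1$ shows that $\gamma_1,\gamma_2\ge1$. Put $\gamma=\max\{\gamma_1,\gamma_2\}$.

These programs describe two one-shot problems. A *loss of dimension $d$* is a family $C=(C_m)_{m\in\mathcal M}$ of PSD matrices of order $1+d$. Write $\ell_m(\xi)=QF(C_m,\mathrm{vec}(1,\xi))$ for $\xi\in\mathbb R^d$, and set

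$$v(F,C)=\sum_{y\in\mathcal Y}\min_\xi\sum_mF(y|m)\ell_m(\xi).$$

Define $\tilde v(F,C)$ in the same way, but impose $\xi=0$ for $y\in\mathcal Y_0$.

**Lemma 1.** *For $0\le a<\infty$, the inequality $v(F,C)\le a\,v(G,C)$ holds for all losses of all dimensions if and only if $a\ge\gamma_1$. The same is true for $\tilde v$ and $\gamma_2$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For any links $F,G$ and any $T\ge1$,*

$$\gamma\le\Lambda_T\le\gamma^T.$$

*In particular, $F$ dominates $G$ if and only if $\gamma=1$. If $G$ always delivers the state, then $\Lambda_T=\gamma^T$.*

*Proof.* See Appendix C. ∎

**Remark 1.** If $L$ satisfies (7) with $a=1$, the PSD matrix $G_m-L^\top F_mL$ annihilates $\mathbf 1$. Hence $G(z|m)=\sum_yF(y|m)L_{yz}$, so $G$ is a garbling of $F$ by a kernel whose entries may be negative. Conversely, every ordinary garbling satisfies (7) with $a=1$, by Jensen's inequality.

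Recall that $F$ is *less noisy* than $G$ if, for every joint law of an auxiliary variable and the input, the output of $F$ has at least as much mutual information with that variable as the output of $G$.

**Theorem 3.** *Suppose that both links always deliver the state. Then $J_T^F\le J_T^G$ for all horizons and all systems with scalar $U_t^0$ if and only if $F$ is less noisy than $G$. If $\kappa=2$, this is also equivalent to domination.*

*Proof.* See Appendix C. ∎

## V. Comparison of Links by Stabilization

A link with a higher cost on some system might still stabilize everything that the other link does. The next theorem excludes this in a broad class of cases. We say that $F$ *never identifies* a mode $m$ if every output possible under $m$ is also possible under some other mode.

**Theorem 4.** *Suppose that $G$ sometimes delivers the state, and that at least one of the following holds:*

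*(i) $F$ always delivers the state;*

*(ii) $F$ is a drop link;*

*(iii) $\kappa=2$;*

*(iv) there is a mode that $F$ never identifies.*

*Then $F$ stabilizes every time-invariant system that $G$ stabilizes if and only if $\gamma=1$. If $\gamma>1$, there is a time-invariant system for which one strategy over $G$ keeps the second moments of all states and actions bounded, while $J_T^F$ grows exponentially.*

*Proof.* See Appendix D. ∎

Condition (iv) holds whenever some row of $F$ is strictly positive. It also holds whenever two modes have the same row, as happens when part of the local mode is not reported.

## VI. The Packet-Drop Link

Let $\beta_m=\sum_{z\in\mathcal Z_0}G(z|m)$ be the probability that $G$ loses the state in mode $m$. Define

$$\tau_s(G)=\inf_{S,\lambda}\ \sum_{z\in\mathcal Z}\Big(\sum_{m\in S}\frac{\lambda_m}{G(z|m)}\Big)^{-1}. \tag{9}$$

The infimum is over nonempty $S\subseteq\mathcal M$ with $|S|\le s$ and strictly positive probability vectors $\lambda$ on $S$. A term with a zero denominator $G(z|m)$ is read as zero. Let $\bar{\mathsf E}_p$ be the link that erases the mode with probability $p$ but always delivers the state.

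**Theorem 5.** *(a) The drop link $\mathsf E_p$ dominates $G$ if and only if*

$$p\le\min\{\tau_\kappa(G),\beta_1,\dots,\beta_\kappa\}.$$

*If $G$ sometimes delivers the state, this is also necessary and sufficient for $\mathsf E_p$ to stabilize every time-invariant system that $G$ stabilizes.*

*(b) Suppose that $G$ always delivers the state, and let $d\ge1$. Then $J_T^{\bar{\mathsf E}_p}\le J_T^G$ for all horizons and all systems with $\dim U_t^0\le d$ if and only if $p\le\tau_{d+1}(G)$.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Let $G$ send the state and the mode in two packets, each received intact or lost. Suppose that the pair of loss events is independent of the mode, and that each event has probability at least $p$. Then $\mathsf E_p$ dominates $G$.*

*Proof.* We have $\beta_m\ge p$. An output in which the mode is lost has the same probability under every mode, so it contributes that probability to (9). Hence $\tau_\kappa(G)\ge p$. ∎

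This is not a garbling relation. With independent losses of probability $p\in(0,1)$, two packets deliver something with probability $1-p^2>1-p$. They can nevertheless be strictly worse. Consider

$$X_{t+1}^1=a(\sigma_tX_t^1-U_t^0)+W_t^1,$$

where the local mode $\sigma_t=\pm1$ is equiprobable and the noise has unit variance. By the bounds in Case 2 of Appendix D, one packet stabilizes this system exactly when $a^2p<1$. Two independent packets do so exactly when $a^2(2p-p^2)<1$.

**Remark 2.** Among links that always deliver the state, domination lies strictly between garbling and the less noisy order.

- Let $G$ be a binary symmetric channel with error probability $\delta\in(0,1/2)$. Then $\tau_2(G)=4\delta(1-\delta)$, whereas $G$ is a garbling of $\bar{\mathsf E}_p$ only for $p\le2\delta$.
- Let $G$ output a uniformly chosen *wrong* mode. Then $\tau_s(G)=(\kappa-s)/(\kappa-1)$ for $s\le\kappa$, so each additional global input, up to $\kappa-1$, changes the threshold. For $\kappa=3$, the link $\bar{\mathsf E}_{1/2}$ is less noisy than $G$. Yet Lemma 3 and Case 1 of Appendix D give a system with two global inputs that $G$ stabilizes and $\bar{\mathsf E}_{1/2}$ does not.

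**Remark 3.** An erasure channel is less noisy than $G$ exactly when its erasure probability is at most one minus the relative-entropy contraction coefficient of $G$ (see [10]). For $d=1$, Theorem 5(b) therefore agrees with the result of Ordentlich and Polyanskiy [13] that this coefficient is determined by pairs of inputs. With $d$ global inputs, sets of $d+1$ modes take the place of pairs.

## VII. Conclusion

For the switched system of [5], two semidefinite programs decide whether one acknowledged memoryless link is uniformly better than another. Under the hypotheses of Theorem 4, they also decide the comparison of stabilizable systems.

Two questions remain open. We have not found the exact value of $\Lambda_T$ when $G$ can lose the state, $T\ge2$ and $1<\gamma<\infty$. We also do not know whether conditions (i)–(iv) can be removed from Theorem 4. They are used only when $\gamma_1=1<\gamma_2$.

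## Appendix A: Proof of Theorem 1

Fix an admissible strategy. Let $\mathcal G_t$ be generated by $H_{t-1}^0$ and $X_t^0$, with $\mathcal G_0$ generated by $X_0^0$. The state $X_t^0$ is a function of $H_{t-1}^0$ plus $W_{t-1}^0$, and this noise is independent of $(H_{t-1}^0,X_t^1)$. Hence $\bar X_t=\mathbb E[X_t^1|\mathcal G_t]$. Put

$$\tilde X_t=X_t^1-\bar X_t,\qquad \check X_t=\mathrm{vec}(X_t^0,\bar X_t).$$

We use two facts.

**(A1)** The error $\tilde X_t$ is orthogonal to every square-integrable $\mathcal G_t$-measurable vector.

**(A2)** The mode $M_t^0$, the pair $(M_t^1,Y_t)$ and $(\mathcal G_t,X_t^1)$ are independent. On the event $\{M_t^0=i,Y_t=y\}$, an $H_t^0$-measurable vector $\Xi$ equals a vector $\Xi^{i,y}$ determined by $(\mathcal G_t,X_t^1)$. If $y\in\mathcal Y_0$, then $\Xi^{i,y}$ is determined by $\mathcal G_t$ alone.

Let $\Delta_t=\tilde P_t-P_t^{11}$. By (A1),

$$V_t:=\mathbb E[QF(P_t,\check X_t)+QF(\tilde P_t,\tilde X_t)]=\mathbb E[QF(P_t,X_t)+QF(\Delta_t,\tilde X_t)].$$

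Write $X_+=X_{t+1}-W_t$. Conditional expectation minimizes every PSD quadratic error. So, for any square-integrable $H_t^0$-measurable $\eta_t$,

$$\mathbb Ec_t+V_{t+1}\le\mathbb E\big[c_t+QF(P_{t+1},X_+)+QF(\Delta_{t+1},X_+^1-\eta_t)\big]+n_t, \tag{10}$$

with equality when $\eta_t=\bar X_{t+1}$.

Put $\Xi=\mathrm{vec}(U_t^0,\eta_t)$. By (2) and (A2), the expectation on the right of (10) is at least

$$\sum_{i,y}\pi^0(i)\,\mathbb E\,\bar g_t^{i,y}(X_t,\Xi^{i,y}), \tag{11}$$

with equality when $U_t^1$ is given by (5).

For $y\in\mathcal Y_1$, the function $x\mapsto\min_\xi\bar g_t^{i,y}(x,\xi)$ is a quadratic form. Thus (A1) gives

$$\mathbb E\,\bar g_t^{i,y}(X_t,\Xi^{i,y})\ge\mathbb E\min_\xi\bar g_t^{i,y}(\check X_t,\xi)+\mathbb E\min_\xi\bar g_t^{i,y}(\mathrm{vec}(0,\tilde X_t),\xi).$$

For $y\in\mathcal Y_0$, (A1) gives

$$\mathbb E\,\bar g_t^{i,y}(X_t,\Xi^{i,y})=\mathbb E\,\bar g_t^{i,y}(\check X_t,\Xi^{i,y})+\mathbb E\,\bar g_t^{i,y}(\mathrm{vec}(0,\tilde X_t),0).$$

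By (3) and (4), the sum (11) is therefore at least $V_t$, with equality when $\Xi$ is given by (5).

Taking $\eta_t=\bar X_{t+1}$ shows that every strategy satisfies $\mathbb Ec_t+V_{t+1}\ge V_t+n_t$. For the strategy (5), taking the $\eta_t$ of (5) gives the reverse inequality. Summing over $t$ proves optimality and (6).

Finally, (A2) gives a recursion for $\bar X_{t+1}$ under (5). For each local mode $m$, compute the noise-free next local state with $\hat X_t$ in place of $X_t^1$. Then average with weights proportional to $\pi(m)F(Y_t|m)$. This recursion is linear with bounded coefficients, so (5) is admissible. ∎

## Appendix B: One-Shot Problems

### Proof of Lemma 1

Let $L$ satisfy the constraints of (7) with constant $a$. Let $\xi_z$ be the minimizers in $v(G,C)$, and let $N$ be the matrix with rows $(1,\xi_z^\top)$. The first column of $LN$ is $\mathbf 1$, so its rows define a decision for each output of $F$. Hence

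$$v(F,C)\le\sum_m\mathrm{tr}(C_mN^\top L^\top F_mLN)\le a\sum_m\mathrm{tr}(C_mN^\top G_mN)=a\,v(G,C).$$

For (8), use the minimizers in $\tilde v(G,C)$, with $\xi_\emptyset=0$. The rows of $LN$ indexed by $\mathcal Y_0$ then prescribe the decision $0$, as required.

For the converse, consider

$$\mathcal S=\{(S_m)_m:\ S_m\succeq L^\top F_mL\text{ for all }m,\text{ for some }L\text{ with }L\mathbf 1=\mathbf 1\}.$$

This set is convex because $L\mapsto L^\top F_mL$ is matrix convex. Each output has positive probability under some mode, so a bound on $(S_m)$ gives a bound on $L$. Thus $\mathcal S$ is closed, and the minimum in (7) is attained when it is finite.

If $a<\gamma_1$, then $(aG_m)_m\notin\mathcal S$. Strict separation gives symmetric matrices $C_m'$ such that

$$a\sum_m\mathrm{tr}(C_m'G_m)<\inf_{\mathcal S}\sum_m\mathrm{tr}(C_m'S_m).$$

Each $C_m'$ is PSD, since $\mathcal S$ is closed under adding PSD matrices. The inequality therefore reads

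$$a\sum_{z,m}G(z|m)QF(C_m',e_z)<\sum_y\ \min_{\mathbf 1^\top\zeta=1}\ \sum_mF(y|m)QF(C_m',\zeta).$$

Parametrize the hyperplane $\mathbf 1^\top\zeta=1$ affinely by $\xi\in\mathbb R^d$, adding a dummy variable if it is a single point. This defines a loss $C$. The right side equals $v(F,C)$, and the left side is at least $a\,v(G,C)$.

For (8), repeat the argument with $G^\circ$ and the prescribed rows of $L$. Choose the parametrization so that $\xi=0$ corresponds to $e_\emptyset$. The right side then equals $\tilde v(F,C)$, and the left side is at least $a\,\tilde v(G,C)$. ∎

**Lemma 2.** *Suppose that $v(F,C)>v(G,C)$, and that either $C$ has dimension one or $\kappa=2$. Then the same inequality holds for a scalar loss $\ell_m(\xi)=h_m(\xi-a_m)^2$ with all $h_m>0$. The same is true for $\tilde v$.*

*Proof.* As $\varepsilon\downarrow0$, the values for the loss $(C_m+\varepsilon I)_m$ decrease to those for $C$. We may therefore assume that all Hessians are positive definite.

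In either case of the lemma, one invertible linear change of $\xi$ diagonalizes all the Hessians, and it preserves the constraint $\xi=0$. After this change,

$$\ell_m(\xi)=k_m+\sum_jh_{mj}(\xi_j-a_{mj})^2.$$

The constants contribute $\sum_mk_m$ for both links, and the remaining value is additive over $j$. Some coordinate $j$ must give a strict inequality. ∎

**Lemma 3.** *(a) We have $v(\mathsf E_p,C)\le v(G,C)$ for all losses of dimension $d$ if and only if $p\le\tau_{d+1}(G)$.*

*(b) We have $\tilde v(\mathsf E_p,C)\le\tilde v(G,C)$ for all losses if and only if $p\le\min_m\beta_m$. If the inequality fails for some loss, it fails for a scalar loss.*

*Proof.* Write $\ell_m^*=\min\ell_m$. Then

$$v(\mathsf E_p,C)=(1-p)\sum_m\ell_m^*+p\min_\xi\sum_m\ell_m(\xi). \tag{12}$$

*(a), necessity.* The sum in (9) equals one if $|S|=1$. Take $2\le|S|\le d+1$ and a positive probability vector $\lambda$ on $S$. Let the decision $\zeta\in\mathbb R^S$ range over the hyperplane $\sum_m\zeta_m=1$, whose dimension is at most $d$. Use the loss $\zeta_m^2/\lambda_m$ for $m\in S$, and zero for the other modes.

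For weights $w_m\ge0$, the minimum of $\sum_mw_m\zeta_m^2$ on this hyperplane is $(\sum_m1/w_m)^{-1}$. Hence $v(\mathsf E_p,C)=p$, while $v(G,C)$ is the sum in (9). This gives $p\le\tau_{d+1}(G)$.

*(a), sufficiency.* The case $p=0$ is immediate from (12). Let $0<p\le\tau_{d+1}(G)$, and let $\xi_z$ be the minimizers in $v(G,C)$. Define $\mathcal O_m\subset\mathbb R^d$ as the set of points $\sum_zq_z\xi_z$, where $q$ ranges over probability vectors on the support of $G(\cdot|m)$ satisfying

$$\sum_zq_z^2/G(z|m)\le1/p.$$

Each $\mathcal O_m$ is convex.

Fix a nonempty $S$ with $|S|\le d+1$. The supports of $G(\cdot|m)$, $m\in S$, have a nonempty intersection because $\tau_{d+1}(G)>0$. Let $q$ and $z$ be restricted to this intersection. The minimax theorem gives

$$\min_q\max_{m\in S}\sum_z\frac{q_z^2}{G(z|m)}=\max_\lambda\Big[\sum_z\Big(\sum_{m\in S}\frac{\lambda_m}{G(z|m)}\Big)^{-1}\Big]^{-1}\le\frac1p.$$

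Boundary values of $\lambda$ are covered by continuity. Thus any $d+1$ or fewer of the sets $\mathcal O_m$ intersect. By Helly's theorem, they all have a common point $\xi_\emptyset$.

Write $\ell_m(\xi)=\ell_m^*+|N_m(\xi-\xi_m^*)|^2$. Using the representation of $\xi_\emptyset$ in $\mathcal O_m$, the Cauchy–Schwarz inequality gives

$$p\,|N_m(\xi_\emptyset-\xi_m^*)|^2\le\sum_zG(z|m)\,|N_m(\xi_z-\xi_m^*)|^2.$$

Add $\ell_m^*$ to both sides, sum over $m$, and use (12).

*(b)* We have

$$\tilde v(\mathsf E_p,C)=\sum_m[(1-p)\ell_m^*+p\,\ell_m(0)],\qquad \tilde v(G,C)\ge\sum_m[(1-\beta_m)\ell_m^*+\beta_m\ell_m(0)].$$

This proves sufficiency. For necessity, use the loss $(1-\xi)^2$ in mode $m$ and zero in the other modes. The two values are then $p$ and $\beta_m$. ∎

## Appendix C: Proofs of Theorems 2 and 3

### The upper bound

Assume $\gamma<\infty$. Fix a pair in $\mathcal K$, a global mode $i$ and a state $x$. The functions $\xi\mapsto\pi(m)g_t^{i,m}(x,\xi)$ form a loss $C$ that does not depend on the link. The inner sum in (3) is $v(F,C)$. For $x=\mathrm{vec}(0,\tilde x)$, the bracket in (4) is $\tilde v(F,C)$. Lemma 1 therefore yields

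$$\mathcal R_t^F(P,\tilde P)\preceq\gamma\,\mathcal R_t^G(P,\tilde P). \tag{13}$$

We next show that, for pairs in $\mathcal K$ and $a\ge1$,

$$(P,\tilde P)\preceq a(P',\tilde P')\quad\Longrightarrow\quad\mathcal R_t^F(P,\tilde P)\preceq a\,\mathcal R_t^F(P',\tilde P'). \tag{14}$$

This needs an argument, because $\Delta$ is not monotone in the pair.

Fix $i$ and $y$, and let $\omega_m$ be the posterior probability of $m$ given $y$. Fix also $u^0$ and one local action for each $m$. Let $x_+(m)$ be the resulting noise-free next states, and put $\bar x_+=\sum_m\omega_mx_+(m)$. The global component of $x_+(m)$ does not depend on $m$. Consequently,

$$\min_\eta\sum_m\omega_m\big[QF(P,x_+(m))+QF(\Delta,x_+^1(m)-\eta)\big]=QF(P,\bar x_+)+\sum_m\omega_mQF(\tilde P,x_+^1(m)-\bar x_+^1).$$

The right side is linear and monotone in $(P,\tilde P)$.

In the terms of (4) with $y\in\mathcal Y_0$, we have $x_+^0=0$ and $\eta=0$. The last two terms of (2) then add up to $QF(\tilde P,x_+^1)$, which is also linear and monotone. Adding the nonnegative stage cost and minimizing over the actions proves (14).

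At time $T$, every link gives $(P_T,\tilde P_T)=(\mathbb EQ_T,\mathbb EQ_T^{11})$. Backward induction with (13) and (14) gives

$$(P_t^F,\tilde P_t^F)\preceq\gamma^{T-t}(P_t^G,\tilde P_t^G).$$

Now (6) gives $J_T^F\le\gamma^TJ_T^G$.

### The lower bounds

All the systems constructed from here on have $X_t^0\equiv0$, and $U_t^1$ does not enter their dynamics. The following lemma holds over any link and for any strategy.

**Lemma 4.** *Let $\pi(m)\Phi_m^\top\Phi_m=C_m$ for all $m$. Let $S_t$ be a scalar linear function of $X_t^1$ with coefficients depending on $M_t^0$, and let $\tilde S_t$ be the same function of $\tilde X_t$. Every square-integrable $H_t^0$-measurable $\Xi$ satisfies*

$$\mathbb E\,|\Phi_{M_t^1}\mathrm{vec}(S_t,\Xi)|^2\ge\max\{v(F,C)\,\mathbb ES_t^2,\ \tilde v(F,C)\,\mathbb E\tilde S_t^2\}. \tag{15}$$

*If $\xi_y$ are the minimizers in $v(F,C)$, the choice $\Xi=\xi_{Y_t}S_t$ makes the left side equal to $v(F,C)\,\mathbb ES_t^2$. With the minimizers in $\tilde v(F,C)$, it makes the left side equal to $\tilde v(F,C)\,\mathbb ES_t^2$. The first choice is available when $C^0$ knows $S_t$, and the second is always available.*

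*Proof.* Let $S^i$ and $\tilde S^i$ be the values of $S_t$ and $\tilde S_t$ in global mode $i$. By (A2), the left side of (15) is

$$\sum_{i,y}\pi^0(i)\,\mathbb E\sum_mF(y|m)\,QF(C_m,\mathrm{vec}(S^i,\Xi^{i,y})).$$

Pointwise minimization and homogeneity give the first bound, and substitution gives the two equalities.

For the second bound, consider first $y\in\mathcal Y_1$. There we minimize pointwise and use $\mathbb E(S^i)^2\ge\mathbb E(\tilde S^i)^2$. For $y\in\mathcal Y_0$, (A1) splits off the term $\mathbb E(\tilde S^i)^2\sum_mF(y|m)\ell_m(0)$, and the remainder is nonnegative. ∎

Given a loss $C$ of dimension $d$, put $r=d+1$ and $\Phi_m=\pi(m)^{-1/2}C_m^{1/2}$. Let $M_t^0$ be uniform on $\{1,\dots,r\}$. For $x\in\mathbb R^r$, define $s(x,i)=\sqrt r\,x_i$, so that $\mathbb E\,s(x,M_t^0)^2=|x|^2$. Consider the system

$$X_{t+1}^1=\Phi_{M_t^1}\mathrm{vec}\big(s(X_t^1,M_t^0),U_t^0\big), \tag{16}$$

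with $U_t^0\in\mathbb R^d$ and $R_t=\varepsilon I$. It has the form (1).

First take $Q_1=I$ and all other $Q_t=0$. For the deterministic initial state $X_0^1=e_1$, Lemma 4 gives

$$J_T^F\ge v(F,C),\qquad J_T^G\le v(G,C)+O(\varepsilon).$$

For $X_0^1=\pm e_1$ with equal probabilities, it gives the same bounds with $\tilde v$. Let $\varepsilon\downarrow0$. Lemma 1 now shows that $\Lambda_T\ge\gamma$.

Suppose next that $G$ always delivers the state. If $F$ does not, the loss $\ell_m(\xi)=(1-\xi)^2$ has $\tilde v(F,C)>0=\tilde v(G,C)$. Then $\Lambda_T=\gamma=\infty$.

If both links always deliver the state, then $\tilde v=v$ and $\gamma=\gamma_1$. In (16), take $X_0^1=e_1$, $Q_T=I$ and all other $Q_t=0$. Applying Lemma 4 at every step gives

$$J_T^F\ge v(F,C)^T,\qquad J_T^G\le v(G,C)^T+O(\varepsilon).$$

Hence $\Lambda_T\ge\gamma^T$. This completes the proof of Theorem 2. ∎

### Restricted dimension

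**Lemma 5.** *Suppose that both links always deliver the state. Then $J_T^F\le J_T^G$ for all horizons and all systems with $\dim U_t^0\le d$ if and only if $v(F,C)\le v(G,C)$ for all losses of dimension $d$.*

*Proof.* Necessity follows from (16), which has $d$ global inputs. For sufficiency, (3) and (4) give $\Delta_t=0$ for both links. The variable $\eta$ then disappears from (2), so the losses used in (13) have dimension at most $d$. The induction above applies with factor one. ∎

### Proof of Theorem 3

We use [10, Theorem 1]: $F$ is less noisy than $G$ if and only if

$$\chi^2(\nu F\|hF)\ge\chi^2(\nu G\|hG)$$

for all probability vectors $\nu,h$ on $\mathcal M$. Here $\nu F$ denotes the output law for input law $\nu$. By taking limits, it suffices to consider strictly positive $h$.

By Lemmas 2 and 5, the cost comparison for scalar global actions is equivalent to $v(F,C)\le v(G,C)$ for all losses $h_m(\xi-a_m)^2$ with $h_m>0$. Scaling $h$, and translating and scaling $a$, do not affect this comparison. We may thus take $h$ to be a probability vector and $a_m=\nu_m/h_m-1$ for a probability vector $\nu$. Direct minimization gives

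$$v(F,C)=\sum_mh_ma_m^2-\chi^2(\nu F\|hF).$$

This proves the first assertion. For $\kappa=2$, Lemma 2 reduces losses of every dimension to these scalar losses, which proves the second. ∎

## Appendix D: Proof of Theorem 4

If $\gamma=1$, the claim follows from Theorem 2. Suppose that $\gamma>1$. In each construction below, $Q_t=I$, $R_t=I$ and $X_0=0$. The noise $N_t$ is i.i.d. with zero mean and identity covariance. Over $G$ we set $U_t^1=0$.

**Case 1: $\gamma_1>1$.** By Lemma 1 and scaling, choose a loss $C$ with

$$v(G,C)<1<v(F,C).$$

Use $r$, $\Phi_m$ and $s$ as in (16). We insert a delay line, so that the relevant state has time to reach $C^0$. Let $X_t^1$ consist of blocks $X_t^{[0]},\dots,X_t^{[k]}\in\mathbb R^r$, with

$$X_{t+1}^{[0]}=\Phi_{M_t^1}\mathrm{vec}\big(s(X_t^{[k]},M_t^0),U_t^0\big)+N_t,\qquad X_{t+1}^{[j+1]}=X_t^{[j]}\quad(0\le j<k).$$

Put $b_t=\mathbb E|X_t^{[0]}|^2$, with $b_t=0$ for $t\le0$. Over $F$, (15) gives

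$$b_{t+1}\ge v(F,C)\,b_{t-k}+r$$

for every strategy. Thus $J_T^F$ grows exponentially.

Over $G$, the state is lost with probability $\beta=\sum_m\pi(m)\beta_m<1$. The vector $X_t^{[k]}=X_{t-k}^{[0]}$ is a block of each of the states at times $t-k,\dots,t-1$. It is independent of the link outputs at those times. If any of those states was delivered, let $C^0$ use the first choice in Lemma 4. Otherwise let $U_t^0=0$. Then

$$b_{t+1}=\Big[(1-\beta^k)v(G,C)+\beta^k\sum_m\ell_m(0)\Big]b_{t-k}+r.$$

For large $k$ the bracket is less than one, so all second moments are bounded.

**Case 2: $\tilde v(F,C)>\tilde v(G,C)$ for a scalar loss.** By Lemma 2 and scaling, take $\ell_m(\xi)=h_m(\xi-a_m)^2$ with $h_m>0$ and

$$\tilde v(G,C)<1<\tilde v(F,C).$$

Put $\bar h=\sum_mh_m$ and $\pi(m)=h_m/\bar h$. Consider the scalar system

$$X_{t+1}^1=\sqrt{\bar h}\,\big(a_{M_t^1}X_t^1-U_t^0\big)+N_t.$$

Lemma 4 applies with $\Phi_m=\sqrt{\bar h}\,(a_m,-1)$ and $S_t=X_t^1$. Over $G$, its second choice gives

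$$\mathbb E(X_{t+1}^1)^2=\tilde v(G,C)\,\mathbb E(X_t^1)^2+1,$$

so the second moments are bounded.

Over $F$, apply (15) to the $H_t^0$-measurable variable $\Xi=U_t^0+\bar X_{t+1}/\sqrt{\bar h}$. For every strategy,

$$\mathbb E\tilde X_{t+1}^2\ge\tilde v(F,C)\,\mathbb E\tilde X_t^2+1.$$

Since $\mathbb E(X_t^1)^2\ge\mathbb E\tilde X_t^2$, the cost grows exponentially.

**Case 3: $\gamma_2>1$, and $F$ never identifies $m_*$.** Choose a loss $C$ with $\tilde v(G,C)<1<\tilde v(F,C)$. We make $m_*$ rare and use it to hide the state from $C^0$.

Let $\pi(m_*)=\varepsilon$, and give the other modes equal probabilities. With $r$, $\Phi_m$ and $s$ as in (16), consider

$$X_{t+1}^{[1]}=\varepsilon^{-1/2}\,\mathbb 1\{M_t^1=m_*\}\,X_t^{[0]},\qquad X_{t+1}^{[0]}=\Phi_{M_t^1}\mathrm{vec}\big(s(X_t^{[1]},M_t^0),U_t^0\big)+N_t.$$

Put $b_t=\mathbb E|X_t^{[0]}|^2$, so that $\mathbb E|X_{t+1}^{[1]}|^2=b_t$. Over $G$, the second choice in Lemma 4 gives

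$$b_{t+2}=\tilde v(G,C)\,b_t+r,$$

so the second moments are bounded.

Over $F$, revealing $X_t^{[0]}$ in addition to $H_t^0$ can only reduce the error in predicting $X_{t+1}^{[1]}$. By (A2), the mean-square prediction error is therefore at least $\theta_\varepsilon b_t$, where

$$\theta_\varepsilon=\varepsilon^{-1}\,\mathbb E\,\mathrm{Var}\big(\mathbb 1\{M_t^1=m_*\}\mid Y_t\big)=\sum_yF(y|m_*)\,\mathbb P(M_t^1\ne m_*\mid Y_t=y).$$

Every output that contributes to this sum is possible under another mode. Hence $\theta_\varepsilon\to1$ as $\varepsilon\downarrow0$. The second bound in (15) gives

$$b_{t+2}\ge\theta_\varepsilon\,\tilde v(F,C)\,b_t+r$$

for every strategy. The value $\tilde v(F,C)$ does not depend on $\varepsilon$, so the growth is exponential for small $\varepsilon$.

It remains to check that these cases are exhaustive. If Case 1 does not apply, then $\gamma_1=1<\gamma_2$.

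- Under (i) this cannot happen, because $\tilde v(F,C)=v(F,C)\le v(G,C)\le\tilde v(G,C)$ for all $C$.
- Under (ii), Lemma 3(b) leads to Case 2.
- Under (iii), Lemma 2 leads to Case 2.
- Under (iv), Case 3 applies. ∎

## Appendix E: Proof of Theorem 5

Take $F=\mathsf E_p$. By Lemma 1 and Lemma 3(a), $\gamma_1=1$ exactly when $p\le\tau_{d+1}(G)$ for every $d$, that is, when $p\le\tau_\kappa(G)$. By Lemma 1 and Lemma 3(b), $\gamma_2=1$ exactly when $p\le\min_m\beta_m$. Part (a) now follows from Theorems 2 and 4.

The value $v$ does not depend on which outputs carry the state, so $v(\bar{\mathsf E}_p,C)=v(\mathsf E_p,C)$. Part (b) follows from Lemma 3(a) and Lemma 5. ∎
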